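# Short Proofs of the Finite Sample Bounds for Average-Reward TD Learning and $Q$-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the two main theorems of Zhang, Zhang and Maguluri (NeurIPS 2021). These bound the mean-square error of (i) average-reward TD($\lambda$) with linear function approximation and (ii) synchronous $J$-step $Q$-learning, for both constant and diminishing step sizes. For TD($\lambda$), we append a constant coordinate to the error, which turns all the Markovian noise into a single quadratic form. For $Q$-learning, we use an explicit $\ell_p$-norm of pairwise differences, so no Moreau envelope or infimal convolution is needed. Both theorems follow under weaker step-size conditions and with smaller explicit constants.

## 1 Introduction

The long-run average reward is the natural objective for a system that operates indefinitely, and TD learning and $Q$-learning are the basic model-free methods for it. Their asymptotic convergence is classical [2, 3]. Finite sample bounds were obtained by Zhang, Zhang and Maguluri [1], who had to deal with Bellman equations that determine the value function only up to a constant.

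The proofs in [1] are long. The TD($\lambda$) proof takes several pages to control the dependence between iterates and samples. The $Q$-learning proof develops a Lyapunov function defined by two nested minimizations. *How much of this work do the theorems require?*

We show that each theorem follows from one short drift estimate. No lemma of [1] is assumed. Beyond elementary inequalities, we use three textbook facts: geometric convergence of finite ergodic Markov chains, solvability of the unichain optimality equation, and smoothness of the squared $\ell_p$-norm.

### 1.1 Contributions and Summary of Our Techniques

**TD($\lambda$) Results.** Theorem 1 contains both parts of [1, Theorem 1]. The constant 228 becomes 40, in the step-size condition and in the error bound.

**TD($\lambda$) Analysis.** We keep the subspace of [1] and the idea of conditioning one mixing time in the past [4]. The simplification is to write the affine recursion as a linear one in one more dimension. Additive and multiplicative noise are then the same object, and the Markovian term is bounded by comparing one quadratic form at two points. There is no separate displacement lemma, induction for boundedness, or Poisson equation.

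**$Q$-learning Results.** Theorem 2 contains both parts of [1, Theorem 2], and allows step sizes larger by a factor of $4/(1-\gamma)$. The larger range is needed, because the diminishing schedule stated in [1] starts outside the range used in the proof there (Remark 2).

**$Q$-learning Analysis.** For $p$ of order $\ln(|\mathcal S||\mathcal A|)/(1-\gamma)$, a span contraction also contracts the $\ell_p$-norm of pairwise differences, whose square is already smooth. For the step sizes that the proof in [1] covers, the drift inequality then takes a few lines. One further lemma covers the larger steps.

### 1.2 Related Literature

**Markovian Noise.** The conditioning argument is due to Srikant and Ying [4]; see also [5]. The version in [1] splits the Markovian term into three pieces and imports a lemma on the displacement of the iterates. The closest simplification we know is by Mitra [6], who bounds four cross terms inside an induction showing that the iterates are bounded in mean square. That proof treats constant step sizes, and its residual error depends on the initial point, unlike the one in [1]. The Poisson-equation method [7] removes the logarithmic factor, but its conditions and constants involve the solution of that equation in place of the mixing time.

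**Contractive Stochastic Approximation.** The Moreau envelope method was introduced in [8], extended to seminorms in [1, 9], and surveyed in [10]. Chandak [11] avoids the envelope for norm contractions by using averaged noise, auxiliary iterates and an induction for boundedness. The coefficient of $1/t$ obtained there depends on the initial error. Our proof has no auxiliary sequence and no such dependence.

**Borrowed Tools.** Homogeneous coordinates are a standard device. Replacing $\ell_\infty$ by $\ell_p$ is familiar from ODE analysis [12] and Nemirovski's inequality [13], and is applied to Bellman residuals in [14]. The squared $\ell_p$-norm is the known Lyapunov function for $\ell_p$-contractions [8, 10]. Separating the noise at $Q^*$ from a pathwise nonexpansive remainder follows Wainwright [15]. Lemma 8 uses the scalar estimate behind the multiplicative Chernoff bound, and Lemma 7 is a form of Chung's lemma [16]. Lemmas 1–3 are versions of facts in [1, 2], which we reprove.

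**Others.** Recent papers analyze average-reward $Q$-learning under different structural assumptions [17, 18]. We keep the assumptions and algorithms of [1].

## 2 The Average-Reward Problem Setting

Consider a Markov decision process with finite state space $\mathcal S$, finite action space $\mathcal A$, rewards $\mathcal R(s,a)\in[0,1]$ and transition probabilities $\mathcal P(s'|s,a)$. A policy is a map $\mu:\mathcal S\to\mathcal A$, and it is judged by its long-run expected reward per step.

We write $\mathbf 1$ for an all-ones vector and $\|\cdot\|$ for the Euclidean norm and its operator norm. Initial iterates are deterministic. Each iterate is then a bounded random variable, so all expectations below exist.

## 3 Policy Evaluation Algorithm: TD Learning

### 3.1 Problem Formulation

Fix a policy, with transition matrix $P$ and reward vector $\mathcal R$.

**Assumption 1.** *$P$ is irreducible and aperiodic.*

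Let $\pi$ be the stationary distribution, $D=\operatorname{diag}(\pi)$, and $r=\pi^\top\mathcal R$ the average reward. The feature matrix $\Phi\in\mathbb R^{|\mathcal S|\times d}$ has full column rank, and its rows $\phi(s)^\top$ satisfy $\|\phi(s)\|\le1$. Define
$$E=\{\theta:\Phi\theta\in\mathbb R\mathbf 1\}^\perp,$$
and let $\Pi_E$ be the orthogonal projection onto $E$. As is implicit in [1], we take $E\neq\{0\}$.

### 3.2 Average-Reward TD($\lambda$)

Fix $\lambda\in[0,1)$ and $c_\alpha>0$, and put $L=1/(1-\lambda)$. Along a trajectory $s_0,s_1,\dots$, the eligibility trace is $z_t=\lambda z_{t-1}+\phi(s_t)$ with $z_{-1}=0$. Thus $X_t=(s_t,s_{t+1},z_t)$ is a Markov chain whose states satisfy $\|z\|\le L$. The algorithm updates $\Theta_t=(\bar r_t,\theta_t)$ by
$$\Theta_{t+1}=\Theta_t+\beta_t\big(A(X_t)\Theta_t+b(X_t)\big),\tag{3.1}$$
where
$$A(X_t)=\begin{bmatrix}-c_\alpha&0\\-z_t&z_t(\phi(s_{t+1})-\phi(s_t))^\top\end{bmatrix},\qquad b(X_t)=\mathcal R(s_t)\begin{bmatrix}c_\alpha\\ z_t\end{bmatrix}.$$
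Bounding the operator norm by the Frobenius norm gives
$$\|A(X_t)\|,\ \|b(X_t)\|\le\eta:=\sqrt{c_\alpha^2+5L^2}.$$
In particular, $\eta^2\ge5$. Define
$$P^{(\lambda)}=(1-\lambda)\sum_{m\ge0}\lambda^mP^{m+1},\qquad \mathcal R^{(\lambda)}=\sum_{m\ge0}\lambda^mP^m\mathcal R,\qquad G=\Phi^\top D(I-P^{(\lambda)})\Phi .$$
In steady state $z_t=\sum_{m\ge0}\lambda^m\phi(s_{t-m})$. Taking expectations term by term, the steady-state means of $A(X_t)$ and $b(X_t)$ are
$$A=\begin{bmatrix}-c_\alpha&0\\-L\Phi^\top\pi&-G\end{bmatrix},\qquad b=\begin{bmatrix}c_\alpha r\\ \Phi^\top D\mathcal R^{(\lambda)}\end{bmatrix}.$$

The projected Bellman equation requires $\Phi\theta$ to be the $D$-orthogonal projection of $\mathcal R^{(\lambda)}-Lr\mathbf 1+P^{(\lambda)}\Phi\theta$ onto the range of $\Phi$. Equivalently,
$$G\theta=\Phi^\top D(\mathcal R^{(\lambda)}-Lr\mathbf 1).\tag{3.2}$$

### 3.3 Finite-Time Bounds for Average-Reward TD($\lambda$)

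The first three lemmas supply the quantities that appear in the theorem. All proofs are in Appendix A.

**Lemma 1.** *The number $\Delta:=\min\{\theta^\top G\theta:\theta\in E,\ \|\theta\|=1\}$ lies in $(0,2]$. Equation (3.2) has exactly one solution $\theta^*$ in $E$, and its solution set is $\theta^*+E^\perp$.*

Put $\Theta^*=(r,\theta^*)$, so that $A\Theta^*+b=0$. For the rest of this section, assume
$$c_\alpha\ge\frac\Delta2+\frac{L^2}{2\Delta}.\tag{3.3}$$

**Lemma 2.** *For all $x\in\mathbb R\times E$, we have $x^\top Ax\le-\frac\Delta2\|x\|^2$.*

**Definition 1.** *The mixing time $\tau(\epsilon)$ is the least positive integer such that, for every $t\ge\tau(\epsilon)$ and every state $X_0$ of the chain,*
$$\|\mathbb E[A(X_t)|X_0]-A\|\le\epsilon\quad\text{and}\quad\|\mathbb E[b(X_t)|X_0]-b\|\le\epsilon .$$

**Lemma 3.** *There is a constant $K$ such that $\tau(\epsilon)\le K\ln(1/\epsilon)$ for all $\epsilon\in(0,1/2]$.*

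We now make the recursion linear. Let $\Pi=\operatorname{diag}(1,\Pi_E)$, $x_t=\Pi(\Theta_t-\Theta^*)$ and $\sigma=\|\Theta^*\|+1$. The error to be bounded is
$$u_t:=\mathbb E\|x_t\|^2=\mathbb E\big[(\bar r_t-r)^2+\|\Pi_E(\theta_t-\theta^*)\|^2\big].$$
For $\theta\in E^\perp$, the value $\phi(s)^\top\theta$ does not depend on $s$. Hence $A(X_t)\Pi=A(X_t)$, and (3.1) gives
$$y_{t+1}=y_t+\beta_tM_ty_t,\qquad y_t:=\begin{bmatrix}x_t\\ \sigma\end{bmatrix},\quad M_t:=\begin{bmatrix}\Pi A(X_t)&\Pi\big(A(X_t)\Theta^*+b(X_t)\big)/\sigma\\0&0\end{bmatrix}.\tag{3.4}$$
Since $\mathbb E\|y_t\|^2=u_t+\sigma^2$, it suffices to compute the drift of $\|y_t\|^2$. For $t\ge\tau(\beta_t)$, write
$$w_t=\sum_{k=t-\tau(\beta_t)}^{t-1}\beta_k .$$

**Lemma 4.** *Let the step sizes be positive and nonincreasing. If $t\ge\tau(\beta_t)$ and $w_t\le\Delta/(40\eta^2)$, then*
$$u_{t+1}\le\Big(1-\frac\Delta2\beta_t\Big)u_t+20\eta^2\sigma^2\beta_tw_t .$$

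Solving this recursion gives the theorem.

**Theorem 1.** *Suppose that Assumption 1 and (3.3) hold. Let $\xi_1=(2\|\Theta_0\|+\|\Theta^*\|+1)^2$ and $\xi_2=40\eta^2(\|\Theta^*\|+1)^2$.*

*(a) Let $\beta_t=\beta>0$ with $\beta\tau(\beta)\le\Delta/(40\eta^2)$. For all $T\ge\tau(\beta)$,*
$$u_T\le\xi_1\Big(1-\frac\Delta2\beta\Big)^{T-\tau(\beta)}+\xi_2\frac{\beta\tau(\beta)}{\Delta}.$$

*(b) Let $\beta_t=c_1/(t+c_2)$ with $c_2>0$ and $\Delta c_1>2$. Let $t^*$ be a positive integer with $\sum_{k<t^*}\beta_k\le1/(2\eta)$, such that $w_t$ is defined and at most $\Delta/(40\eta^2)$ for all $t\ge t^*$. For all $T\ge t^*$,*
$$u_T\le\xi_1\Big(\frac{t^*+c_2}{T+c_2}\Big)^{\Delta c_1/2}+\frac{2c_1^2\xi_2}{\Delta c_1-2}\cdot\frac{\tau(\beta_T)}{T+c_2}.$$

**Remark 1.** *This implies [1, Theorem 1]. That theorem assumes $c_\alpha\ge\Delta+(L/\Delta)\sqrt{L^2-\Delta^2}$, which presupposes $L\ge\Delta$. It follows that $c_\alpha\ge\Delta+(L^2-\Delta^2)/\Delta=L^2/\Delta$, and hence that (3.3) holds. Its step-size conditions and its $\xi_2$ have 228 in place of 40. To obtain its form of (b), which has the factor $8e$ in place of 2, use $\tau(\beta_T)\le K(\ln(T+c_2)-\ln c_1)$ and $T+c_2+1\le2(T+c_2)$.*

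## 4 Control Algorithm: $Q$-learning

### 4.1 Problem Formulation

Let $n=|\mathcal S||\mathcal A|$. We assume $n\ge2$, since otherwise the error below is identically zero. On $\mathbb R^n$, define
$$\|x\|_{\rm sp}=\min_c\|x-c\mathbf 1\|_\infty=\tfrac12\big(\max_ix_i-\min_ix_i\big),$$
and write $x\equiv y$ when $x-y\in\mathbb R\mathbf 1$. Let $V_Q(s)=\max_aQ(s,a)$, and let $\mu_Q$ be the greedy policy for $Q$ under any fixed rule for ties.

**Assumption 2.** *Every policy induces a chain with a single recurrent class.*

Under this assumption [19, Section 8.4], there are $r^*$ and $Q^*$ such that, with $V^*=V_{Q^*}$,
$$Q^*(s,a)+r^*=\mathcal R(s,a)+\sum_{s'}\mathcal P(s'|s,a)V^*(s').\tag{4.1}$$

### 4.2 Synchronous $Q$-learning

Given a policy $\mu$, draw for each pair $(s,a)$ a trajectory $s^1,\dots,s^J$ by taking action $a$ at $s$ and following $\mu$ afterwards. For $V\in\mathbb R^{\mathcal S}$, set
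$$(\hat H_\mu V)(s,a)=\mathcal R(s,a)+\sum_{k=1}^{J-1}\mathcal R(s^k,\mu(s^k))+V(s^J),\qquad H_\mu V=\mathbb E[\hat H_\mu V].$$
The $J$-step Bellman operator of [1] is $H^J(Q)=H_{\mu_Q}V_Q$, and its sampled version is $\hat H^J(Q)=\hat H_{\mu_Q}V_Q$. Applying (4.1) $J$ times gives $H^J(Q^*)\equiv Q^*$.

With fresh trajectories at each step and an arbitrary offset function $f$, the algorithm is
$$Q_{t+1}=Q_t+\alpha_t\big(\hat H^J(Q_t)-Q_t-f(Q_t)\mathbf 1\big).\tag{4.2}$$

### 4.3 Finite-Time Analysis

**Assumption 3.** *There is $\gamma\in[0,1)$ such that $\|H^J(Q)-H^J(Q')\|_{\rm sp}\le\gamma\|Q-Q'\|_{\rm sp}$ for all $Q,Q'$.*

Put
$$g=1-\gamma,\qquad \ell=\ln n,\qquad p=8\ell/g>2,\qquad B=J^2+\|Q^*\|_{\rm sp}^2 .$$
Our Lyapunov function is the square of the seminorm
$$N(x)=\Big(\sum_{i<j}\Big|\frac{x_i-x_j}2\Big|^p\Big)^{1/p}.$$
The sum has fewer than $n^2$ terms, and the largest is $\|x\|_{\rm sp}^p$. Therefore
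$$\|x\|_{\rm sp}\le N(x)\le n^{2/p}\|x\|_{\rm sp},\qquad n^{2/p}=e^{g/4}\le1+g/3.\tag{4.3}$$

**Lemma 5.** *For a fixed vector $x$ and a bounded random vector $Z$,*
$$\mathbb E N(x+Z)^2\le N(x+\mathbb EZ)^2+\sqrt e\,p\,\mathbb E\|Z\|_{\rm sp}^2 .$$

**Lemma 6.** *Let $Q^+$ be obtained from a fixed $Q$ by one step of (4.2), with step size $0<\alpha\le g/(72\ell)$. Put $x=Q-Q^*$ and $x^+=Q^+-Q^*$. Then*
$$\mathbb E N(x^+)^2\le\Big(1-\frac34g\alpha\Big)N(x)^2+\frac{33B\ell}{g}\alpha^2.\tag{4.4}$$

Both lemmas are proved in Appendix B. In the range $\alpha\le g^2/(288\ell)$ treated in [1], Lemma 6 follows directly from Lemma 5, as we now show.

By (4.3) and Assumption 3, $N(H^J(Q)-Q^*)\le(1-\frac23g)N(x)$. The entries of $\hat H^J(Q)$ lie in $[\min Q,\ J+\max Q]$, so
$$\|\hat H^J(Q)\|_{\rm sp}^2\le\big(J/2+\|Q^*\|_{\rm sp}+N(x)\big)^2\le\tfrac52B+2N(x)^2 .$$
Since $x^+\equiv(1-\alpha)x-\alpha Q^*+\alpha\hat H^J(Q)$, Lemma 5 with $Z=\alpha\hat H^J(Q)$ yields
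$$\mathbb E N(x^+)^2\le\big(1-\tfrac23g\alpha\big)^2N(x)^2+\sqrt e\,p\alpha^2\big(\tfrac52B+2N(x)^2\big).$$
This gives (4.4), because $(1-\frac23g\alpha)^2\le1-\frac89g\alpha$, $p\alpha\le g/36$ and $20\sqrt e\le33$.

**Theorem 2.** *Suppose that Assumptions 2 and 3 hold.*

*(a) If $\alpha_t=\alpha\in(0,g/(72\ell)]$, then for all $t\ge0$,*
$$\mathbb E\|Q_t-Q^*\|_{\rm sp}^2\le\sqrt e\Big(1-\frac34g\alpha\Big)^t\|Q_0-Q^*\|_{\rm sp}^2+\frac{44B\ell}{g^2}\alpha .$$

*(b) If $\alpha_t=\dfrac4{g(t+K_0)}$ with $K_0\ge288\ell/g^2$, then for all $t\ge0$,*
$$\mathbb E\|Q_t-Q^*\|_{\rm sp}^2\le\sqrt e\Big(\frac{K_0}{t+K_0}\Big)^3\|Q_0-Q^*\|_{\rm sp}^2+\frac{264B\ell}{g^3(t+K_0)}.$$

**Remark 2.** *This implies [1, Theorem 2]. The constant-step bound there assumes $\alpha\le g^2/(288\ell)$, and has $1/2$ and 48 in place of $3/4$ and 44. The diminishing schedule there has $K_0=\max\{288\ell/g^2,3\}=288\ell/g^2$. For $t\ge1$, part (b) then gives the stated bound*
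$$C\Big(\frac{\|Q_0-Q^*\|_{\rm sp}^2\,\ell^2}{g^4t^2}+\frac{B\ell}{g^3t}\Big),\qquad C=288^2\sqrt e .$$
*This schedule begins at $g/(72\ell)$, whereas the argument in [1, Appendix B] uses step sizes at most $g^2/(288\ell)$ throughout. Lemma 6 covers the schedule as stated.*

## 5 Conclusion

Both theorems of [1] reduce to the same scalar recursion once the error is suitably represented. For TD($\lambda$), one extra coordinate suffices. For $Q$-learning, the $\ell_p$-norm of pairwise differences suffices. We have not tried to relax the span contraction assumption or to optimize the dependence on $1-\gamma$.

# Appendices

## A Proofs in Section 3

### A.1 Proof of Lemma 1

The stochastic matrix $P^{(\lambda)}$ is irreducible and has stationary distribution $\pi$. With $v=\Phi\theta$, it follows that
$$\theta^\top G\theta=\frac12\sum_{i,j}\pi_iP^{(\lambda)}_{ij}(v_i-v_j)^2 .$$
If $\theta$ is a unit vector in $E$, then $v$ is nonconstant and $|v_i|\le1$, so this expression lies in $(0,2]$. Compactness gives $0<\Delta\le2$.

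For $\theta\in E^\perp$, we have $\Phi\theta=c\mathbf 1$ and $\theta^\top\Phi^\top D=c\pi^\top$ for some $c$. Hence $G\theta=0$ and $\theta^\top G=0$. Also $\theta$ is orthogonal to the right side of (3.2), since $\pi^\top\mathcal R^{(\lambda)}=Lr$. Thus the right side lies in $E$, while $G$ vanishes on $E^\perp$ and maps $E$ into $E$. Its restriction to $E$ is invertible because $\Delta>0$. $\square$

### A.2 Proof of Lemma 2

Write $x=(a,\theta)$. Using $\|\Phi^\top\pi\|\le1$, the AM–GM inequality and (3.3),
$$-x^\top Ax\ge c_\alpha a^2-L|a|\|\theta\|+\Delta\|\theta\|^2\ge\Big(c_\alpha-\frac{L^2}{2\Delta}\Big)a^2+\frac\Delta2\|\theta\|^2\ge\frac\Delta2\|x\|^2.\qquad\square$$

### A.3 Proof of Lemma 3

Let $t\ge1$ and $j=\lceil t/2\rceil$. Replace $z_t$ by $\sum_{k=j}^t\lambda^{t-k}\phi(s_k)$, both in the chain started at $X_0$ and in the stationary chain. This changes $z_t$ by at most $L\lambda^{t/2}$. It also turns $A(X_t)$ and $b(X_t)$ into uniformly bounded functions of $(s_j,\dots,s_{t+1})$.

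Under Assumption 1, $\max_s\|P^k(s,\cdot)-\pi\|_{\rm TV}$ decays geometrically in $k$ [20, Theorem 4.9]. So the two laws of $(s_j,\dots,s_{t+1})$ are exponentially close in total variation. Both norms in Definition 1 therefore decay geometrically in $t$, uniformly in $X_0$. $\square$

### A.4 Proof of Lemma 4

The matrix $M_t$ is a linear function of the pair $(A(X_t),b(X_t))$. By the choice of $\sigma$, this function sends a pair with both norms at most $c$ to a matrix whose two nonzero blocks have norm at most $c$. Such a matrix has norm at most $\sqrt2c$.

The image of $(A,b)$ is $M=\operatorname{diag}(\Pi A,0)$. Put $W=M_t-M$ and $j=t-\tau(\beta_t)$. The Markov property and Definition 1 give
$$\|M_k\|\le\sqrt2\eta,\qquad\|W\|\le2\sqrt2\eta,\qquad\big\|\mathbb E[W\mid X_0,\dots,X_j]\big\|\le\sqrt2\beta_t .$$

Let $m=\max_{j\le k\le t}\|y_k\|$. Summing the increments in (3.4), and using $\Delta\le2$ and $\eta^2\ge5$, we get
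$$\|y_t-y_k\|\le\sqrt2\eta w_tm\le m/31\qquad(j\le k\le t).$$
Choosing the $k$ that attains the maximum shows $m\le\frac{31}{30}\|y_t\|$.

Now compare the quadratic form $W$ at $y_t$ and at $y_j$, which is determined by $X_0,\dots,X_j$:
$$\mathbb E[y_t^\top Wy_t]\le\mathbb E[y_j^\top Wy_j]+2\,\mathbb E\big[\|W\|\,\|y_t-y_j\|\,m\big]\le\big(\sqrt2\beta_t+8\eta^2w_t\big)\mathbb E[m^2].$$

By Lemma 2, $y_t^\top My_t=x_t^\top Ax_t\le-\frac\Delta2\|x_t\|^2$. Squaring (3.4) therefore gives
$$\begin{aligned}u_{t+1}-u_t&=2\beta_t\mathbb E[y_t^\top My_t]+2\beta_t\mathbb E[y_t^\top Wy_t]+\beta_t^2\mathbb E\|M_ty_t\|^2\\&\le-\Delta\beta_tu_t+\beta_t\big(2\sqrt2\beta_t+16\eta^2w_t+2\eta^2\beta_t\big)\mathbb E[m^2]\\&\le-\Delta\beta_tu_t+20\eta^2\beta_tw_t(u_t+\sigma^2).\end{aligned}$$
The last line uses $\beta_t\le w_t$, $2\sqrt2\le0.6\eta^2$ and $18.6\,(31/30)^2<20$. Since $20\eta^2w_t\le\Delta/2$, the lemma follows. $\square$

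### A.5 Proof of Theorem 1

We solve the scalar recursion once for both theorems.

**Lemma 7.** *Let $\rho,C>0$. Suppose that nonnegative numbers $u_t$ satisfy $u_{t+1}\le(1-\rho\beta_t)u_t+C\beta_t^2$, with $0<\rho\beta_t\le1$, for $t_0\le t<T$.*

*(a) If $\beta_t=\beta$, then $u_T\le(1-\rho\beta)^{T-t_0}u_{t_0}+C\beta/\rho$.*

*(b) If $\beta_t=c_1/(t+c_2)$ with $\rho c_1>1$, then*
$$u_T\le\Big(\frac{t_0+c_2}{T+c_2}\Big)^{\rho c_1}u_{t_0}+\frac{C\beta_T}{\rho-1/c_1}.$$

*Proof.* Let $\kappa=0$ in case (a) and $\kappa=1/c_1$ in case (b). In both cases $\beta_t-\beta_{t+1}\le\kappa\beta_t^2$. Hence $v_t=u_t-C\beta_t/(\rho-\kappa)$ satisfies $v_{t+1}\le(1-\rho\beta_t)v_t$, and so $v_T\le u_{t_0}\prod_{t=t_0}^{T-1}(1-\rho\beta_t)$. In case (b), finish with $1-x\le e^{-x}$ and $\sum_{t=t_0}^{T-1}\beta_t\ge c_1\ln\frac{T+c_2}{t_0+c_2}$. $\square$

In part (a) of the theorem, set $t^*=\tau(\beta)$. Then $\sum_{k<t^*}\beta_k\le1/(2\eta)$ in both parts. By (3.1),
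$$\|\Theta_{k+1}\|+1\le(1+\eta\beta_k)(\|\Theta_k\|+1).$$
Thus $\|\Theta_{t^*}\|+1\le\sqrt e(\|\Theta_0\|+1)\le2\|\Theta_0\|+2$, and so $u_{t^*}\le\xi_1$. For $t\ge t^*$, we also have $\frac\Delta2\beta_t\le w_t\le1/100$.

**Part (a).** Here $w_t=\beta\tau(\beta)$. Apply Lemmas 4 and 7(a) with $t_0=t^*$, $\rho=\Delta/2$ and $C=\xi_2\tau(\beta)/2$.

**Part (b).** Since $c_1>2/\Delta\ge1$,
$$\frac{\beta_t}{\beta_{t-\tau(\beta_t)}}=1-\frac{\tau(\beta_t)\beta_t}{c_1}\ge1-w_t\ge\frac12 .$$
Hence $w_t\le2\tau(\beta_t)\beta_t\le2\tau(\beta_T)\beta_t$ for $t^*\le t<T$. Apply Lemmas 4 and 7(b) with $t_0=t^*$, $\rho=\Delta/2$ and $C=\xi_2\tau(\beta_T)$. $\square$

## B Proofs in Section 4

### B.1 Proof of Lemma 5

For $p\ge2$, the function $\psi=\|\cdot\|_p^2$ is convex and differentiable, and satisfies [21, Example 5.11]
$$\psi(v+w)\le\psi(v)+\langle\nabla\psi(v),w\rangle+(p-1)\|w\|_p^2 .$$
Since $F=N^2$ is $\psi$ composed with a linear map,
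$$\mathbb EF(x+Z)\le F(x)+\langle\nabla F(x),\mathbb EZ\rangle+p\,\mathbb EN(Z)^2 .$$
By convexity, the first two terms sum to at most $F(x+\mathbb EZ)$. By (4.3), $N(Z)^2\le\sqrt e\|Z\|_{\rm sp}^2$. $\square$

### B.2 Proof of Lemma 6

The larger step sizes are possible because the part of the update that scales with the error never increases the span.

**Lemma 8.** *Fix $x$, and let $Y$ be a random vector with $\|Y\|_{\rm sp}\le\|x\|_{\rm sp}$ almost surely and $\|\mathbb EY\|_{\rm sp}\le\gamma\|x\|_{\rm sp}$. If $0<ph\le2/9$, then*
$$\mathbb EN\big((1-h)x+hY\big)^2\le\big(1-\tfrac79gh\big)N(x)^2 .$$

*Proof.* Both sides vanish if $\|x\|_{\rm sp}=0$, so rescale to $\|x\|_{\rm sp}=1$. Write $a_+=\max\{a,0\}$ and $x'=(1-h)x+hY$, and note that $h\le1/9$. For each ordered pair $(i,j)$, put
$$v_{ij}=(1-h)\Big(\frac{x_i-x_j}2\Big)_++h\in[0,1],\qquad\delta_{ij}=1-\frac{Y_i-Y_j}2\in[0,2].$$
Then $\mathbb E\delta_{ij}\ge g$, and
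$$\Big(\frac{x_i'-x_j'}2\Big)_+\le(v_{ij}-h\delta_{ij})_+\le(1-h\delta_{ij})v_{ij}.$$
For $\delta\in[0,2]$, we have
$$(1-h\delta)^p\le e^{-ph\delta}\le1-ph\delta+\tfrac12(ph\delta)^2\le1-\tfrac79ph\delta .$$
Taking $p$-th powers and summing over ordered pairs gives $\mathbb EN(x')^p\le(1-\frac79pgh)\|v\|_p^p$.

By the triangle inequality, (4.3) and $N(x)\ge1$,
$$\|v\|_p\le(1-h)N(x)+hn^{2/p}\le(1+gh/3)N(x).$$
Finally, concavity of $a\mapsto a^{2/p}$ gives
$$\frac{\mathbb EN(x')^2}{N(x)^2}\le\big(1-\tfrac79pgh\big)^{2/p}\big(1+\tfrac13gh\big)^2\le\big(1-\tfrac{14}9gh\big)\big(1+\tfrac79gh\big)\le1-\tfrac79gh.\qquad\square$$

We next observe that
$$H_\mu V^*\equiv Q^*\quad\text{for every policy }\mu.\tag{B.1}$$
For $J=1$ this is (4.1). For general $J$ it is forced by Assumption 3. Indeed, for $\epsilon>0$, let $Q_\mu(s,a)$ equal $V^*(s)$ if $a=\mu(s)$, and $V^*(s)-\epsilon$ otherwise. Then $H^J(Q_\mu)=H_\mu V^*$. With $\mu^*=\mu_{Q^*}$, it follows that
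$$\|H_\mu V^*-H_{\mu^*}V^*\|_{\rm sp}\le\|Q_\mu-Q_{\mu^*}\|_{\rm sp}\le\epsilon .$$
Letting $\epsilon\to0$ proves (B.1), since $H_{\mu^*}V^*=H^J(Q^*)\equiv Q^*$.

Now split the sampled operator, using the same trajectories in both terms:
$$\hat H^J(Q)=Y+Z,\qquad Z=\hat H_{\mu_Q}V^*,\qquad Y(s,a)=V_Q(s^J)-V^*(s^J).$$
The entries of $Z$ lie in $[\min Q^*,\ J+\max Q^*]$, so $\|Z\|_{\rm sp}^2\le(J/2+\|Q^*\|_{\rm sp})^2\le\frac54B$. By (B.1), $\mathbb EZ\equiv Q^*$. The entries of $Y$ lie in $[\min x,\max x]$, and $\mathbb EY\equiv H^J(Q)-H^J(Q^*)$. Hence $Y$ satisfies the hypotheses of Lemma 8.

Let $h=2\alpha$, so that $ph\le2/9$. By (4.2),
$$x^+\equiv\tfrac12\big[(1-h)x+hY\big]+\tfrac12\big[(x-hQ^*)+hZ\big].$$
Use the convexity of $N^2$, then Lemma 8 for the first bracket and Lemma 5 for the second:
$$\begin{aligned}\mathbb EN(x^+)^2&\le\tfrac12\big(1-\tfrac79gh\big)N(x)^2+\tfrac12\big(N(x)^2+\tfrac54\sqrt e\,ph^2B\big)\\&=\big(1-\tfrac79g\alpha\big)N(x)^2+\frac{20\sqrt e\,B\ell}{g}\alpha^2 .\end{aligned}$$
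This implies (4.4). $\square$

### B.3 Proof of Theorem 2

Both schedules satisfy $\alpha_t\le g/(72\ell)$ for all $t\ge0$. Apply Lemma 6 conditionally on the past. Then $u_t=\mathbb EN(Q_t-Q^*)^2$ satisfies the recursion of Lemma 7 with step sizes $\alpha_t$ and
$$t_0=0,\qquad\rho=3g/4,\qquad C=33B\ell/g .$$
In part (a), $C/\rho=44B\ell/g^2$. In part (b), $c_1=4/g$ and $c_2=K_0$, so $\rho c_1=3$ and $\rho-1/c_1=g/2$.

By (4.3), $\mathbb E\|Q_t-Q^*\|_{\rm sp}^2\le u_t$ and $u_0\le\sqrt e\|Q_0-Q^*\|_{\rm sp}^2$. Lemma 7 now gives both bounds. $\square$
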